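# Sparse Threshold Circuits: Savings Independent of Density, Depth and Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count, deterministically and in exponential space, the satisfying assignments of sparse threshold circuits of any depth. For $n$ variables, and up to a polynomial in the input length, the running time is

- $2^{\omega n/3+o(n)}=O(2^{0.791n})$ for $o(n\sqrt{\log n})$ wires and arbitrary integer weights,
- $2^{n/2+o(n)}$ for $O(n)$ wires, if the weights above the bottom layer have magnitude $2^{o(n)}$,
- $2^{n/2+o(n)}$ for 0-1 integer programs with $o(n\sqrt{\log n})$ nonzero coefficients of any size.

Here $\omega$ is the exponent of matrix multiplication. For depth two and $cn$ wires, Chen and Santhanam obtained savings $c^{-O(c)}$ over exhaustive search and asked for $1/\mathrm{poly}(c)$. The first bound gives savings above $1/5$ for every constant $c$ and every depth.

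We build on the tensor network algorithm behind the recent refutation of the Exponential Time Hypothesis. That algorithm handles small weights, whereas with large weights three gates already express Subset Sum. Our last two bounds equal the meet-in-the-middle exponent for that special case.

**Keywords:** satisfiability algorithm, threshold circuit, integer programming, weighted MAX-k-CSP

## 1 Introduction

A threshold gate tests a linear inequality with integer weights on its boolean inputs. We study satisfiability for *sparse* circuits of such gates, with $n$ variables and $cn$ wires. Subset Sum, Knapsack, sparse 0-1 integer programming and sparse weighted MAX-k-SAT are all special cases of depth two. We write $\tilde O(\cdot)$ to hide polynomials in the input length, and say that running time $\tilde O(2^{(1-\mu)n})$ has *savings* $\mu$. For depth two, Impagliazzo, Paturi and Schneider [19] obtained $\mu=c^{-O(c^2)}$. Chen and Santhanam [7] raised this to $c^{-O(c)}$ by greedy restrictions, and asked whether $1/\mathrm{poly}(c)$ is possible.

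The refutation of the Exponential Time Hypothesis (ETH) [9, 14, 22] answers the question for polynomially bounded weights, where it gives time $2^{o(n)}$. The algorithms of [7, 19], however, allow arbitrary weights, and for these the usual reductions fail. If the weights have $n$ bits, replacing a gate by adders can make the circuit quadratic in size. Keeping the weighted sum in the exponent of a formal variable costs time proportional to the weights. Hashing the sum does not help by itself, since excluding $2^n$ assignments calls for a modulus of about $2^n$.

We show that the savings need not depend on the density, the depth or the weights.

**Theorem 1.** *The satisfying assignments of a threshold circuit with $n$ variables and $o(n\sqrt{\log n})$ wires, of any depth and with any integer weights, can be counted deterministically in time $\tilde O(2^{\omega n/3+o(n)})$ and exponential space.*

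With $\omega=2.372$ [3], the savings exceed $0.209$. We know of no earlier algorithm with constant savings for $cn$ wires, unbounded depth and arbitrary weights, even if the savings may depend on $c$.

The proof has three steps. First, we replace all gates of large fan-in by one linear equation. Its unknowns are values of gates, so there may be many more than $n$ of them.

Second, we fix $2n/3$ input variables and count the remaining solutions with the equation taken modulo some $m\approx 2^{n/3}$. Doing this separately for each restriction would take time $2^n$. We extract from Gaspers' algorithm for sparse partition functions [14] an identity that expresses the whole table of counts as a sum of $2^{o(n)}$ matrix products. Each product splits the fixed variables into two halves in its own way, and its inner index is a residue modulo $m$. All three dimensions are about $2^{n/3}$.

Third, a second moment shows which of the modular counts are exact. A greedy choice of $m$ makes at least half of the unknown counts exact in each round.

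If the large weights act only on input variables, the same identity allows us to meet in the middle. The *bottom layer* of a circuit consists of the gates that read only input variables.

**Theorem 2.** *Let a threshold circuit of any depth have $n$ variables and $O(n)$ wires, with weights of magnitude $2^{o(n)}$ above the bottom layer and arbitrary integer weights in the bottom layer. Its satisfying assignments can be counted deterministically in time $\tilde O(2^{n/2+o(n)})$ and space $\tilde O(2^{n/4+o(n)})$.*

**Theorem 3.** *Let a 0-1 integer linear program have $n$ variables and arbitrary integer coefficients, with $o(n\sqrt{\log n})$ nonzero coefficients outside its $o(n/\log n)$ densest rows. One can count its feasible points and find an optimal one deterministically in time $\tilde O(2^{n/2+o(n)})$ and space $\tilde O(2^{n/4+o(n)})$.*

These are the time and space exponents obtained for a single Subset Sum equation by Horowitz and Sahni [16] and by Schroeppel and Shamir [24]. An equation is the AND of two threshold gates, so any smaller exponent in Theorem 2 or 3 would also hold for counting Subset Sum solutions. All our bounds are asymptotic, and the $o(n)$ terms inherit the very large constants of the ETH refutation.

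### 1.1 Related work

Impagliazzo, Lovett, Paturi and Schneider [18] obtained savings $1/\mathrm{poly}(c)$ for 0-1 programs with $cn$ constraints, which may be dense. Time $2^{n-n^{\Omega(1)}}$ is known for constant-depth threshold circuits with slightly superlinearly many wires [8], and for depth two with $n^{2-\Omega(1)}$ gates [2]. For unweighted gates and constant depth, Abboud, Bringmann, Dell and Nederlof [1] showed that savings independent of $c$ would follow from a failure of the Strong ETH.

ETH was refuted in two preprints of October 2026 [9, 22]. Gaspers [14] extended the method of [9] to constraints with values in any commutative ring, and his theorem is our main tool. Subexponential algorithms for sparse MAX-k-SAT with small weights are stated in [14, 21]. Dense MAX-k-SAT now has constant savings that depend on $k$ [4, 11].

The closest result for large weights is due to Jabal Ameli, Mohrin, Nederlof and Wang [20]. They minimize one linear function with arbitrary weights over a sparse CSP in randomized subexponential time. In circuit terms, this decides satisfiability when the output gate is the only gate with large weights, and in that case it is much faster than Theorem 1. It does not cover two such gates, an equation, or the number of solutions above a given threshold.

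Several of our steps adapt known ideas.

- Inequalities were reduced to equations in [15, 25].
- Cutting an arithmetic circuit at gates of intermediate degree goes back to Hyafil [17]; see [23] for multilinear polynomials.
- Sums of products over varying partitions are central to [4, 9, 14].
- Three indices of $n/3$ bits each appear in Williams' algorithm for MAX-2-CSP [26]. There all three are partial assignments, while one of ours is a residue.
- Moduli are built greedily in deterministic reductions for 3SUM [6, 12], and second moments detect hash collisions in [5].

### 1.2 Organization of the paper

Section 2 fixes notation and states the results we use. Section 3 reduces a circuit to a sparse system with one equation, and splits that system into products. The algorithms for Theorems 2 and 3 are the simpler ones and come first, in Section 4. Section 5 proves Theorem 1 and applies it to weighted MAX-k-CSP.

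## 2 Preliminaries

### 2.1 Circuits and local systems

A *threshold gate* with weights $w_0,\dots,w_k\in\mathbb Z$ outputs 1 exactly when $w_0+\sum_j w_jy_j\ge0$. Circuits are acyclic and have one output. A *node* is an input variable or a gate. We assume that every gate reads at least one node and that there are no parallel wires. Logarithms are binary, and $n$ is sufficiently large.

We fix a density $c\ge1$ and an integer $B$ with $\sqrt n\le B\le n$. Both may depend on $n$. Put
$$\delta=\frac{c}{\sqrt{\log(2+n/B)}},\qquad \varepsilon=\delta\log\frac1\delta ,$$
and assume $\delta\le1/4$. Then $c=O(\sqrt{\log n})$ and $\log(1/\delta)=O(\log\log n)$. Both $B$ and $\sqrt n\,\mathrm{polylog}(n)$ are $O(\delta n)$.

**Definition 1.** A *$(c,B,r)$-circuit* has $n$ input variables and $r\le n$ designated threshold gates, called *heavy*, whose fan-in and weights are unrestricted. The other gates are *light*, and at most $cn$ wires enter them. A light gate is one of the following:

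- a gate of fan-in at most $B$, given by weights or by an arbitrary truth table;
- a threshold gate whose weights have magnitude below $2^B$.

A threshold circuit with $cn$ wires is a $(c,B,r)$-circuit with $r\le c\sqrt n$, if we call the gates of fan-in above $B$ heavy.

**Definition 2.** A *local system* consists of a set $V$ of $O(cn)$ boolean variables, including $n$ *inputs*, and a set of constraints that can be evaluated in polynomial time. Each constraint has arity $O(B)$, and the arities sum to $O(cn)$. Every assignment to the inputs extends to at most one solution.

### 2.2 Partition functions

Let $R$ be a commutative ring. Given a family of functions $f:\{0,1\}^{S_f}\to R$ with *scopes* $S_f\subseteq V$, the *partition function* is
$$Z=\sum_{y\in\{0,1\}^V}\ \prod_f f(y|_{S_f}).$$
For $X\subseteq V$ and $h\in\{0,1\}^X$, let $Z(h)$ be the same sum restricted to $y|_X=h$.

**Theorem 4 (Gaspers [14, Theorem 27 and Section 2.1]).** *If the scopes have size at most $B_0$ and total size at most $L$, then $Z$ can be computed deterministically with $2^{O(L/\sqrt{\log(2+L/B_0)})}$ operations, apart from reading the input. The algorithm does not depend on $R$. It accesses $R$ only through additions and multiplications, starting from $0$, $\pm1$ and values of the functions.*

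Regard the values of the functions as indeterminates, and record the ring operations. This constructs an arithmetic circuit for the polynomial $Z$ over $\mathbb Z$. For $L=O(cn)$ and $B_0=O(B)$, its size and construction time are $2^{O(\delta n)}$.

### 2.3 Arithmetic

Let $\omega\ge2$ be any constant such that two $D\times D$ matrices of $b$-bit integers can be multiplied in time $D^\omega\,\mathrm{poly}(b,\log D)$. One may take $\omega=2.372$ [3].

By the theorem of Frank and Tardos [13], a threshold gate of fan-in $k$ can be replaced in polynomial time by an equivalent gate whose weights have $O(k^3)$ bits. We also use the fact that there are at least $P/\log P$ primes up to $P$, for $P\ge17$.

## 3 Decomposing sparse circuits

### 3.1 From heavy gates to one equation

We include the standard proof of the following lemma; compare [15, 25].

**Lemma 1.** *Let $k\ge1$, and let $w_0,\dots,w_k$ be integers of magnitude below $2^\beta$. The set $\{y\in\{0,1\}^k:w_0+\sum_jw_jy_j\ge0\}$ is a disjoint union of $\beta k^2+1$ sets, each defined by at most two linear equations. The equations have coefficients of $O(\beta+\log k)$ bits and can be listed in polynomial time.*

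*Proof.* For $0\le i\le\beta$ let
$$F_i(y)=\lfloor w_0/2^i\rfloor+\sum_j\lfloor w_j/2^i\rfloor y_j .$$
Then $F_\beta\le0$ and $0\le F_i-2F_{i+1}\le k+1$. In particular, $F_{i+1}\ge0$ implies $F_i\ge0$. Hence $F_0\ge0$ holds exactly when either $F_\beta=0$, or $F_{i+1}<0\le F_i$ for some $i<\beta$. These $\beta+1$ cases are disjoint.

If $F_{i+1}<0\le F_i$, the bound on $F_i-2F_{i+1}$ gives $-k\le F_{i+1}\le-1$ and $0\le F_i\le k-1$. We split this case according to the $k^2$ possible pairs of values. □

**Lemma 2.** *The number of satisfying assignments of a $(c,B,r)$-circuit is a sum of $n^{O(r)}$ numbers of the form*
$$\#\{y: y\text{ is a solution of }\Phi\text{ and }E(y)=0\},\qquad E(y)=a_0+\sum_{v\in V}a_vy_v, \tag{1}$$
*where $\Phi$ is a local system and the coefficients are integers of $n^{O(1)}$ bits. The form $E$ involves only nodes that feed heavy gates. The pairs $(\Phi,E)$ can be generated in polynomial time each.*

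*Proof.* For each $\sigma\in\{0,1\}^r$ we define a system $\Phi_\sigma$ with a variable for every node. Unary constraints set the heavy gates to $\sigma$ and the output to 1. A light gate of fan-in at most $B$ gives one constraint on its inputs and its output.

For a light gate of fan-in $k>B$, divide its inputs into $\lceil k/B\rceil$ groups of size at most $B$. Introduce the bits of the running weighted sum after each group, in two's complement with a fixed length $O(B)$. One constraint per group checks the update of the sum, and a last constraint checks the output. These constraints have arity $O(B)$ and total arity $O(k)$. Since the circuit is acyclic, the inputs determine all other variables. So $\Phi_\sigma$ is a local system.

For each heavy gate, impose its inequality if $\sigma$ assigns it 1, and the complementary integer inequality otherwise. By induction in topological order, a solution of $\Phi_\sigma$ satisfies these $r$ inequalities exactly when it describes the true evaluation of the circuit. Each satisfying assignment therefore arises exactly once, over all $\sigma$.

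The heavy gates have fan-in $n^{O(1)}$, so by [13] we may assume that their weights have $n^{O(1)}$ bits. Lemma 1 splits the conjunction of the inequalities into $n^{O(r)}$ disjoint cases. Each case is a list of at most $2r$ equations $e_j(y)=0$, where $|e_j(y)|<2^{b_0}$ for all $y$ and some $b_0=n^{O(1)}$.

Let $E=\sum_j2^{jb_0}e_j$. If $E(y)=0$ and $j$ is the least index with $e_j(y)\ne0$, then $2^{b_0}$ divides $e_j(y)$, which is impossible. So $E(y)=0$ exactly when all the equations hold. □

### 3.2 From a sparse system to a sum of products

Suppose that some indeterminates are divided into $g$ *blocks*, and call the others *parameters*. For $A\subseteq[g]$, a polynomial is *$A$-linear* if each of its monomials has degree one in every block of $A$ and degree zero in every other block. The zero polynomial is $A$-linear for every $A$. The next lemma removes a factor of roughly prescribed degree, in the manner of [17, 23].

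**Lemma 3.** *Let $F$ be an $A$-linear polynomial with an arithmetic circuit of size $S$, and let $1\le\tau\le|A|$. In time $\mathrm{poly}(3^gS)$ one can write*
$$F=\sum_iG_iQ_i$$
*with $O(3^gS)$ terms. Here $G_i$ is $A_i$-linear for some $A_i\subseteq A$ with $\tau/2<|A_i|\le\tau$, and $Q_i$ is $(A\setminus A_i)$-linear. All factors are given by circuits of size $O(3^gS)$.*

*Proof.* For every gate $v$ and every $D\subseteq A$, compute the $D$-linear part $v_D$ of its polynomial, using
$$(u+v)_D=u_D+v_D,\qquad (uv)_D=\sum_{D'\subseteq D}u_{D'}\,v_{D\setminus D'}.$$
This gives a circuit for $F$ of size $O(3^gS)$ and fan-in two, in which every gate has a *type* $D\subseteq A$. The children of a sum have the type of the sum. The types of the children of a product partition the type of the product. A leaf whose type has two or more elements is the constant 0. A gate of type $D$ computes a $D$-linear polynomial, and this stays true if some gates are replaced by 0.

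Call a gate *middle* if its type has size in $(\tau/2,\tau]$, and *large* if the size exceeds $\tau$. List the middle gates as $v_1,\dots,v_s$, with types $A_1,\dots,A_s$. Let $F_i$ be the output after $v_1,\dots,v_i$ are replaced by 0, so that $F_0=F$.

We first show that $F_s=0$. A large leaf is 0, a large sum has large children, and a large product has a middle or large child. By induction, all large gates vanish once the middle gates do. The output is middle or large, so it vanishes too.

Now take the circuit for $F_{i-1}$, and let $G_i$ be the polynomial at $v_i$ in this circuit. Replace $v_i$ by a new indeterminate $\xi$, to which we assign degree one in each block of $A_i$ and degree zero elsewhere. Every gate still has the degrees prescribed by its type. Since $A_i$ is nonempty, the output has degree at most one in $\xi$. It therefore equals $F_i+\xi Q_i$, where $Q_i$ is $(A\setminus A_i)$-linear.

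We compute $Q_i$ as the difference of the outputs at $\xi=1$ and $\xi=0$. Substituting $\xi=G_i$ gives $F_{i-1}-F_i=G_iQ_i$, and summing over $i$ proves the lemma. □

**Lemma 4.** *Fix a constant $d\ge2$. Suppose we are given scopes of size $O(B)$ and total size $O(cn)$ on $O(cn)$ variables, and a set $X$ of $q\le2n$ of these variables. In time $2^{O(\varepsilon n)}$ one can construct $K=2^{O(\varepsilon n)}$ partitions*
$$X=X_{i,1}\cup\dots\cup X_{i,d},\qquad |X_{i,j}|\le q/d+O(\delta n),$$
*and procedures $U_{i,j}$ with the following property. For every commutative ring, every choice of functions on the scopes, and every $h\in\{0,1\}^X$,*
$$Z(h)=\sum_{i=1}^K\ \prod_{j=1}^dU_{i,j}(h|_{X_{i,j}}). \tag{2}$$
*Computing one value of $U_{i,j}$ takes $2^{O(\varepsilon n)}$ ring operations and evaluations of the functions.*

*Proof.* Divide $X$ into $g=O(\sqrt n)$ groups, all of size $\lceil\sqrt n\rceil$ except possibly one smaller group. Add each group as a new scope. The function on group $\ell$ has indeterminate values $Y_{\ell,\alpha}$, one for each assignment $\alpha$ to the group, and these indeterminates form block $\ell$. The values of the original functions are parameters. The new partition function is
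$$F=\sum_{h\in\{0,1\}^X}Z(h)\prod_{\ell=1}^gY_{\ell,h_\ell},$$
where $h_\ell$ is the restriction of $h$ to group $\ell$. It is $[g]$-linear, and by Theorem 4 it has a circuit of size $S=2^{O(\delta n)}$.

Let $t=\lceil\log(1/\delta)\rceil$. We expand $F$ in $d-1$ phases. At all times, each term is a product of removed factors and one *remainder*. Initially there is one term, with remainder $F$.

At the start of a phase, give each term a capacity $\tau=\lfloor g/d\rfloor$. If $\tau\ge1$, apply Lemma 3 to the remainder. In each resulting term, remove $G_i$, take $Q_i$ as the new remainder, and decrease $\tau$ by $|A_i|$. The remainder always has at least $\tau$ blocks, so the lemma applies. Repeat this $t$ times, stopping early if $\tau=0$. Each step at least halves $\tau$, so the unused capacity at the end is at most $\delta g/d$.

In each final term, let the $j$-th factor be the product of the factors removed in phase $j$, for $j<d$. Let the $d$-th factor be the remainder. These $d$ polynomials are linear on disjoint sets of blocks that cover $[g]$. The first $d-1$ sets have at most $g/d$ blocks each, and the last has at most $g/d+d+\delta g$. Each of the corresponding subsets of $X$ thus has size at most $q/d+O(\delta n)$.

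Every term results from at most $dt$ applications of Lemma 3. All circuits that occur have size at most $S\cdot2^{O((g+1)dt)}=2^{O(\delta n)}$. Hence the number of terms and the construction time are $2^{O(\delta n\cdot dt)}=2^{O(\varepsilon n)}$.

We now have a polynomial identity over $\mathbb Z$, so it holds in every commutative ring. Given $h$, set $Y_{\ell,\alpha}$ to 1 if $\alpha=h_\ell$ and to 0 otherwise. Then $F$ becomes $Z(h)$, and each factor depends only on its own part of $h$. This is (2). □

The partitions in (2) must be allowed to vary with $i$. For a fixed partition into halves, equality constraints along a perfect matching between the halves already give a matrix of rank $2^{q/2}$.

## 4 Large weights in the bottom layer

### 4.1 A meet-in-the-middle algorithm

A linear form splits additively over every partition of its variables. So we can meet in the middle separately in each term of (2).

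**Theorem 5 (general form of Theorem 2).** *If $q\le2n$ nodes of a $(c,B,r)$-circuit feed heavy gates, its satisfying assignments can be counted in time $\tilde O(2^{q/2+O(\varepsilon n+r\log n)})$ and space $\tilde O(2^{q/4+O(\varepsilon n)})$.*

*Proof.* By Lemma 2, it suffices to compute one number of the form (1). This number is at most $2^n$, so we work in $\mathbb Z/2^{n+1}\mathbb Z$. Let $X$ be the set of the $q$ nodes, and take the indicator functions of the constraints of $\Phi$. Then (1) equals $\sum_{h:E(h)=0}Z(h)$.

Apply Lemma 4 with $d=4$, and fix a term $i$. Write $E=a_0+E_1+\dots+E_4$, where $E_j$ is a linear form on $X_{i,j}$. For each $j$, list the pairs $(E_j(h_j),U_{i,j}(h_j))$ over all assignments $h_j$ to $X_{i,j}$, sorted by the first entry. The lists have length at most $M=2^{q/4+O(\delta n)}$.

As in [24], a priority queue with at most $M$ entries generates the pairs $(h_1,h_2)$ in nondecreasing order of the key $E_1+E_2$. A second queue generates the pairs $(h_3,h_4)$ in nondecreasing order of the key $-a_0-E_3-E_4$. In the first stream, sum $U_{i,1}U_{i,2}$ over each run of equal keys. In the second, do the same with $U_{i,3}U_{i,4}$. Merge the streams, and add the product of the two sums whenever their keys agree.

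This gives the contribution of term $i$ in time $\tilde O(M^2)$ and space $\tilde O(M)$, once the lists are built. Building the lists and summing over $i$ cost a further factor $2^{O(\varepsilon n)}$. □

*Proof of Theorem 2.* Choose $B=o(n)$ with $B\ge\sqrt n$ such that the weights above the bottom layer have magnitude below $2^B$. Call the bottom gates of fan-in above $B$ heavy. Then $q\le n$ and $r=O(\sqrt n)$. Since $c$ is constant, $\varepsilon=o(1)$, and Theorem 5 applies. □

### 4.2 Sparse integer programs

*Proof of Theorem 3.* Write the constraints as inequalities and dispose of the zero rows. Make each row a bottom gate, and put an AND gate on top. Let $B=\lceil\sqrt n\rceil$. Call a row heavy if it is one of the $o(n/\log n)$ exceptional rows or has more than $B$ nonzero coefficients. The AND gate is light. We have $c=o(\sqrt{\log n})$, $r\log n=o(n)$ and $q\le n$, so Theorem 5 counts the feasible points within the stated bounds.

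To optimize, add one heavy gate that bounds the objective, and use binary search. An optimal point is then found by fixing the variables one at a time. □

For fixed $k$ and $\eta>0$, one may also impose any number of constraints on at most $k$ input variables each, at the cost of a factor $2^{\eta n}$. Indeed, the counting sparsification lemma [10] partitions the solutions of a $k$-CNF among $\tilde O(2^{\eta n})$ formulas with $O(n)$ clauses each. For example, Knapsack with an arbitrary conflict graph can be solved in time $\tilde O(2^{(1/2+\eta)n})$ for every $\eta>0$.

## 5 Large weights in every layer

When heavy gates read other gates, $q$ can be as large as the circuit, and Theorem 5 gives no savings. We now use the fact that a local system has at most $2^n$ solutions, however many variables it has.

Fix a pair $(\Phi,E)$ from Lemma 2, and choose $b=n^{O(1)}$ with $|E(y)|<2^b$ for all $y$. Let $X$ consist of $\lceil2n/3\rceil$ inputs. For $h\in\{0,1\}^X$, let $\mathcal S(h)$ be the set of solutions of $\Phi$ that extend $h$. Then $|\mathcal S(h)|\le2^{n/3}$. For a positive integer $m$, define
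$$N(h)=\#\{y\in\mathcal S(h):E(y)=0\},\qquad N_m(h)=\#\{y\in\mathcal S(h):m\mid E(y)\},$$
$$D_m(h)=\sum_{y\in\mathcal S(h),\ m\mid E(y)}E(y)^2 .$$
Our goal is to compute $\sum_hN(h)$. Since $D_m(h)$ is a sum of squares,
$$D_m(h)=0\quad\Longleftrightarrow\quad N_m(h)=N(h). \tag{3}$$

### 5.1 Counting modulo m for all restrictions at once

**Lemma 5.** *For $m\le2^{n/3+O(\delta n)}$, the values $N_m(h)$ and $D_m(h)$ for all $h$ can be computed in total time $\tilde O(2^{\omega n/3+O(\varepsilon n)})$.*

*Proof.* For $J\subseteq V$ with $|J|\le2$, let $N_{m,J}(h)$ count the $y\in\mathcal S(h)$ such that $m\mid E(y)$ and $y_v=1$ for all $v\in J$. Then $N_m=N_{m,\emptyset}$, and expanding the square gives
$$D_m=a_0^2N_{m,\emptyset}+2a_0\sum_va_vN_{m,\{v\}}+\sum_{u,v}a_ua_vN_{m,\{u,v\}} .$$
There are polynomially many sets $J$, so it suffices to compute the table $N_{m,J}$ for one of them.

We work in the ring
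$$R=(\mathbb Z/2^{n+1}\mathbb Z)[z]/(z^m-1).$$
With fast polynomial multiplication, an operation in $R$ takes time $m\cdot\mathrm{poly}(n)$. Write $[z^w]$ for the coefficient of $z^{w\bmod m}$.

Take the indicator functions of the constraints of $\Phi$, and add a unary function for each $v\in V$. Its value at 1 is $z^{a_v\bmod m}$. Its value at 0 is 0 if $v\in J$, and 1 otherwise. Then
$$Z(h)=\sum_{y\in\mathcal S(h),\ y_v=1\text{ for all }v\in J}z^{E(y)-a_0}.$$
Thus $[z^{-a_0}]Z(h)$ equals $N_{m,J}(h)$ modulo $2^{n+1}$. This determines $N_{m,J}(h)$, which lies between 0 and $2^{n/3}$.

Apply Lemma 4 with $d=2$. For each $i$, define two matrices by
$$\mathbf A_i[h',w]=[z^w]\,U_{i,1}(h'),\qquad \mathbf B_i[w,h'']=[z^{-a_0-w}]\,U_{i,2}(h'').$$
Here $h'$ ranges over assignments to $X_{i,1}$, $h''$ over assignments to $X_{i,2}$, and $w$ over $\mathbb Z/m\mathbb Z$. By (2),
$$[z^{-a_0}]Z(h)=\sum_{i=1}^K(\mathbf A_i\mathbf B_i)\big[h|_{X_{i,1}},\,h|_{X_{i,2}}\big].$$

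All three dimensions are at most $2^{n/3+O(\delta n)}$. One evaluation of $U_{i,1}$ yields a whole row of $\mathbf A_i$, and one evaluation of $U_{i,2}$ yields a whole column of $\mathbf B_i$. So the two matrices can be filled in time $\tilde O(2^{2n/3+O(\varepsilon n)})$. Their product takes time $\tilde O(2^{\omega n/3+O(\delta n)})$. We add the $K=2^{O(\varepsilon n)}$ products into one table indexed by $h$. Since $\omega\ge2$, the total time is as claimed. □

### 5.2 Choosing the moduli greedily

**Theorem 6 (general form of Theorem 1).** *The satisfying assignments of a $(c,B,r)$-circuit can be counted deterministically in time $\tilde O(2^{\omega n/3+O(\varepsilon n+r\log n)})$.*

*Proof.* By Lemma 2, it suffices to compute all the values $N(h)$ for one pair $(\Phi,E)$. We maintain the set $H$ of those $h$ for which $N(h)$ is still unknown. Initially $H=\{0,1\}^X$.

*Claim.* With $2^{O(\sqrt n)}$ calls to Lemma 5, one can find a modulus $m\le2^{n/3+O(\sqrt n\log n)}$ such that $D_m(h)=0$ for at least half of the $h\in H$.

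*Proof of the claim.* Call a solution $y$ *false for $m$* if $y|_X\in H$, $E(y)\ne0$ and $m\mid E(y)$. The number of false solutions is
$$\Psi(m)=\sum_{h\in H}N_m(h)-\sum_{h\in H}N(h).$$
The second sum is unknown, but it does not depend on $m$. So Lemma 5 lets us compare the values of $\Psi$ at different moduli.

Let $P=2^{\lceil\sqrt n\rceil}$, and let $\mathcal P$ be the set of primes up to $P$. Put $\Lambda=|\mathcal P|/b$, so that
$$2^{\sqrt n-O(\log n)}\le\frac{P}{b\log P}\le\Lambda\le P .$$
Starting from $m=1$, repeatedly replace $m$ by $mp$, where $p\in\mathcal P$ minimizes $\Psi(mp)$. The same prime may be chosen more than once.

A solution that is false for $mp$ is also false for $m$. If $y$ is false for $m$, then $E(y)/m$ is a nonzero integer of magnitude below $2^b$, so it has fewer than $b$ prime divisors. Hence $y$ is false for $mp$ for fewer than $b$ primes $p$. Averaging over $\mathcal P$, the chosen prime satisfies $\Psi(mp)\le\Psi(m)/\Lambda$.

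Let $\ell$ be the least integer with $\Lambda^\ell\ge2^{n/3+1}$. Then $\ell=O(\sqrt n)$. Since $\Psi(1)\le2^{n/3}|H|$, after $\ell$ steps we have $\Psi(m)\le|H|/2$. So at most half of the $h\in H$ extend to a false solution, and $D_m(h)=0$ for the others.

The search makes $\ell|\mathcal P|=2^{O(\sqrt n)}$ calls. Every modulus it tries is at most
$$P^\ell\le\Lambda^\ell(b\log P)^\ell\le2^{n/3+1}\Lambda\,(b\log P)^\ell=2^{n/3+O(\sqrt n\log n)},$$
which is within the range of Lemma 5. This proves the claim. □

For the modulus given by the claim, compute $N_m$ and $D_m$. For each $h\in H$ with $D_m(h)=0$, record $N(h)=N_m(h)$, which is correct by (3), and remove $h$ from $H$. The set $H$ at least halves in each round, so it is empty after $|X|+1$ rounds. In total we make $2^{O(\sqrt n)}$ calls to Lemma 5, and this factor is absorbed in $2^{O(\varepsilon n)}$. □

*Proof of Theorem 1.* Let the circuit have at most $cn$ wires, where $1\le c=o(\sqrt{\log n})$. Take $B=\lceil\sqrt n\rceil$, and call the gates of fan-in above $B$ heavy. Then $r\le c\sqrt n$ and $\delta=O(c/\sqrt{\log n})=o(1)$. Hence $\varepsilon n+r\log n=o(n)$, and Theorem 6 applies. □

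### 5.3 Weighted MAX-k-CSP with side constraints

The exponential-space algorithm of [7] for MAX-k-CSP with $cn$ constraints has savings $\Omega(1/\sqrt{ck^3})$, and its running time is polynomial in the largest weight. Theorem 6 gives savings independent of the constants $c$ and $k$, with polynomial dependence on the bit length of the weights. It also permits knapsack constraints.

**Corollary 1.** *Let a MAX-CSP instance on $n$ variables have arbitrary integer weights and constraints of arity at most $\sqrt n$, given by truth tables, whose arities sum to $o(n\sqrt{\log n})$. Let the feasible assignments be defined by $o(n/\log n)$ arbitrary integer linear inequalities. In time $\tilde O(2^{\omega n/3+o(n)})$ one can count the feasible assignments of value at least a given $t$. The optimum and the number of optimal assignments can be computed within the same bound.*

*Proof.* Take $B=\lceil\sqrt n\rceil$, and make each constraint a light gate. One heavy gate compares their weighted sum with $t$, and each inequality is another heavy gate. Apply Theorem 6 to the AND of the heavy gates, and use binary search on $t$ for the optimum. □

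## 6 Open questions

Theorem 1 does not reach the exponent $1/2$ of Theorem 2, and it would give $2/3$ even if $\omega=2$. We do not know whether time $2^{n/2+o(n)}$ is possible with arbitrary weights, even at depth two.

Our algorithms allow $o(n/\log n)$ gates whose wires are not counted. Are there savings independent of $c$ for circuits with $cn$ gates and any number of wires? It would also be interesting to obtain savings independent of $c$ in polynomial space, for $cn$ wires and arbitrary weights.
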